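\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Short proofs for open-loop potential difference games\\
with inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prasad and Reddy gave conditions on the stage costs of a finite horizon
difference game with shared inequality constraints under which every solution
of one optimal control problem is an open-loop Nash equilibrium. We give short,
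self-contained proofs of this theorem and of the theorems that construct the
potential and compute the equilibrium. The derivative conditions are taken on
products of convex sets. Verifying a given potential needs no optimality
conditions, and here our argument is the classical one reduced to its core.
Under their symmetry and separability conditions, we obtain the potential as a
finite sum of cost differences, without the theory of conservative vector
fields. For linear-quadratic potential games, under the invertibility
conditions that define their linear complementarity problem, one identity shows
that each solution of that problem is an equilibrium. This requires convexity
only in each player's own strategy, in place of strict joint convexity. We
illustrate the last result on their smart grid model.
\end{abstract}

\section{Introduction}
When several agents steer one system and draw on the same limited resources,
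their optimal control problems are linked through the costs, the dynamics and
the constraints. A Nash equilibrium must solve all these problems at once.
Potential games are the favorable case in which minimizing a single function
produces an equilibrium.

\citet{PR} developed this idea for difference games in which one type of
control drives the state and a second type is subject to coupled constraints.
Their central result, Theorem~3.8, says that if the stage costs of an optimal
control problem share certain derivatives with those of the players, then its
solutions are open-loop Nash equilibria. Their Theorem~3.13 constructs such
stage costs, and their Theorems~4.2 and~4.8 treat the linear-quadratic case.
The proofs use the maximum principle, conservative vector fields, two Riccati
equations and a comparison of two systems of optimality conditions.

The purpose of this paper is to prove all four theorems with less machinery.
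We use only telescoping sums, elementary calculus and the expansion of a
quadratic polynomial. Our contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:verify} proves their Theorem~3.8 in one paragraph. It
needs the derivative identities on a product of convex sets, and nothing about
the dynamics or the constraints. The saving here comes from omitting steps. We
claim no new idea for this part.
\item Theorem~\ref{thm:construct} proves their Theorem~3.13, for twice
continuously differentiable separable costs satisfying their symmetry
conditions. We write the potential down and check it term by term. The line
integral formula becomes a consequence, and the Poincar\'e lemma is not used.
\item Theorems~\ref{thm:lq} and~\ref{thm:lcp} prove their linear-quadratic
results. Whenever their complementarity problem is defined, one identity
replaces the second Riccati equation and their Lemmas~4.6 and~4.7. It also
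shows that convexity in each player's own strategy is enough.
\end{enumerate}

Section~\ref{sec:model} describes the game. Section~\ref{sec:potential} treats
verification and construction of potentials, and Section~\ref{sec:lq} the
linear-quadratic case. Section~\ref{sec:example} contains the smart grid
example, and Section~\ref{sec:end} concludes.

\subsection{Literature review}
Exact potentials, their description by sums along paths of unilateral moves,
and the test by mixed derivatives are due to \citet{MS}; see also \citet{AN}
for path characterizations. The splitting of each cost into a common term and
a term the player cannot influence appears in \citet{Slade} and
\citet{Facchini}. For shared constraints see \citet{FPS}. \citet{Zazo} carried
the splitting over to constrained dynamic games. Their equilibrium theorem,
like its finite horizon version in \citet{Bhatt}, is proved with
Karush--Kuhn--Tucker conditions, and they obtain the potential from the
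Poincar\'e lemma. \citet{AK} pass from a minimizer to an equilibrium without
multipliers. Our Theorem~\ref{thm:verify} combines the splitting with this
direct step. The formula in Theorem~\ref{thm:construct} is a
Monderer--Shapley path sum in which the state acts as an additional player.
The simplification is that it can be checked directly from the derivative
conditions, with no prior proof of path independence.

The constraint structure and the complementarity formulation come from
\citet{RZ}. \citet{MR} and \citet{Moh} prove sufficiency for other constrained
linear-quadratic games by completing squares with Riccati equations. They write
a player's cost in terms of squares and multiplier-weighted slacks, which is
the closest precedent we know for identity \eqref{eq:gap}. We obtain that
identity without completing squares, by the Lagrangian argument familiar from
convex programming and from \citet{Man}.

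\subsection{Notation}
A prime denotes transposition, $\one$ is a vector of ones and $|\cdot|$ is the
Euclidean norm. We write $0\le y\perp w\ge0$ if $y,w\ge 0$ and $y'w=0$. For
arrays partitioned by players, $[R]_{ij}$ is a block, $[R]_{i\bullet}$ a block
row and $[d]_i$ a subvector. For $z=(z^0,\dots,z^N)$, the gradient with respect
to the block $z^j$ is $\partial_j$.

\section{Dynamic game model}\label{sec:model}
The players are $\cN=\{1,\dots,N\}$ and the stages are $\cK=\{0,\dots,K\}$.
Player $i$ chooses controls $u_k^i$ for $k<K$ and $v_k^i$ for $k\in\cK$. We
stack them over the players as $u_k$ and $v_k$. The state and the constraints
are given by
\begin{equation}\label{eq:dyn}
x_{k+1}=f_k(x_k,u_k),\quad x_0\text{ given},\qquad
h_k(x_k,v_k)\ge0,\quad v_k\ge0 .
\end{equation}
An open-loop profile $a=(a^1,\dots,a^N)$ lists all controls of all players. It
is \emph{feasible} if \eqref{eq:dyn} holds and the controls and states lie in
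their prescribed admissible sets. Let $\cF$ be the set of feasible profiles.
We collect the variables of stage $k$ as
\[
z_k=(z_k^0,z_k^1,\dots,z_k^N),\qquad z_k^0=x_k,\qquad z_k^i=(u_k^i,v_k^i).
\]
Throughout, everything involving $u_K$ is to be omitted. Player $i$ minimizes
$J^i(a)=\sum_{k\in\cK}g_k^i(z_k)$.

\begin{assumption}\label{as:domain}
For each $k$ there is a product $\Omega_k=\Omega_k^0\times\dots\times\Omega_k^N$
of convex sets that contains $z_k$ for every $a\in\cF$. Each $g_k^i$ is
continuously differentiable on a neighborhood of $\Omega_k$.
\end{assumption}

The set $\Omega_k$ only specifies where the derivative identities below hold.
If they hold globally, it is the whole space and the admissible sets are
arbitrary. It may also be the product of the state and action sets, which must
be convex for the construction in \citet{PR} to apply.

\begin{definition}
A profile $a^*\in\cF$ is an \emph{open-loop Nash equilibrium} if
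$J^i(a^*)\le J^i(a)$ for every $i\in\cN$ and every $a\in\cF$ that differs from
$a^*$ only in the strategy of player $i$.
\end{definition}

\section{Open-loop potential difference games}\label{sec:potential}
Functions $P_k$ on $\Omega_k$ define the optimal control problem
\[
\mathrm{OCP}:\qquad \min_{a\in\cF}\ J(a),\qquad J(a)=\sum_{k\in\cK}P_k(z_k).
\]
Following \citet{PR}, we call the game an \emph{open-loop potential difference
game} (OLPDG) with potentials $P_k$ if the optimal solutions of OCP are
open-loop Nash equilibria. Existence of an optimal solution is not part of the
definition. All our results pass through the property
\begin{equation}\label{eq:D}
\text{on $\Omega_k$, the difference $g_k^i-P_k$ depends on neither $z^0$ nor
$z^i$}\qquad(i\in\cN,\ k\in\cK).
\end{equation}

\subsection{Verification of a potential}
\begin{theorem}\label{thm:verify}
Let Assumption~\ref{as:domain} hold. Suppose that \eqref{eq:D} holds, or that
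the $P_k$ are continuously differentiable near $\Omega_k$ and satisfy
\begin{equation}\label{eq:grad}
\partial_0P_k=\partial_0g_k^i,\qquad \partial_iP_k=\partial_ig_k^i
\qquad\text{on }\Omega_k\quad(i\in\cN,\ k\in\cK).
\end{equation}
If $a,a^*\in\cF$ differ only in the strategy of player $i$, then
\begin{equation}\label{eq:exact}
J^i(a)-J^i(a^*)=J(a)-J(a^*).
\end{equation}
In particular, every optimal solution of OCP is an open-loop Nash equilibrium.
\end{theorem}

\begin{proof}
A function with zero gradient on the convex set $\Omega_k^0\times\Omega_k^i$ is
constant there, so \eqref{eq:grad} implies \eqref{eq:D}. The stage vectors
$z_k$ and $z_k^*$ of the two profiles differ only in blocks $0$ and $i$. Hence
$(g_k^i-P_k)(z_k)=(g_k^i-P_k)(z_k^*)$, and summing over $k$ gives
\eqref{eq:exact}. If $a^*$ is optimal, the right side of \eqref{eq:exact} is
nonnegative.
\end{proof}

\begin{remark}
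For separable costs, \eqref{eq:grad} is Assumption~3.5 of \citet{PR}. Thus
Theorem~\ref{thm:verify} contains their Theorem~3.8. It does not use their
constraint qualification, separability, the smoothness of $f_k$ and $h_k$, or
the convexity and boundedness of the feasible action sets.
\end{remark}

\subsection{Construction of the potential by a finite sum}
We treat the state as a player with index $0$ and cost $g_k^0:=g_k^1$. Fix a
base point $b\in\Omega_k$. For $z\in\Omega_k$, resetting the first $j$ blocks
to their base values gives
\[
z^{[j]}=(b^0,\dots,b^{j-1},z^j,\dots,z^N)\in\Omega_k,
\qquad z^{[0]}=z,\quad z^{[N+1]}=b.
\]

\begin{theorem}\label{thm:construct}
Let Assumption~\ref{as:domain} hold, with twice continuously differentiable
costs that are separable, so that their mixed derivatives between $u$ and $v$
vanish. Suppose that on $\Omega_k$, for all $i,j\in\cN$ and $k\in\cK$,
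\begin{equation}\label{eq:sym}
\frac{\partial g_k^i}{\partial x}=\frac{\partial g_k^j}{\partial x},\qquad
\frac{\partial^2g_k^i}{\partial (u^j)'\partial u^i}
=\Big(\frac{\partial^2g_k^j}{\partial (u^i)'\partial u^j}\Big)',\qquad
\frac{\partial^2g_k^i}{\partial (v^j)'\partial v^i}
=\Big(\frac{\partial^2g_k^j}{\partial (v^i)'\partial v^j}\Big)'.
\end{equation}
Then, for any constants $c_k$, the functions
\begin{equation}\label{eq:P}
P_k(z)=c_k+\sum_{j=0}^N\Big(g_k^j(z^{[j]})-g_k^j(z^{[j+1]})\Big)
\end{equation}
satisfy \eqref{eq:D}, so the game is an OLPDG with these potentials. Moreover,
if $F_k=(\partial_jg_k^j)_{j=0}^N$, then every piecewise smooth curve
$\alpha:[0,1]\to\Omega_k$ from $b$ to $z$ satisfies
\begin{equation}\label{eq:line}
P_k(z)=c_k+\int_0^1F_k(\alpha(t))'\dot\alpha(t)\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Drop the index $k$, fix $i\in\cN$ and put $\varphi^j=g^j-g^i$. By
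\eqref{eq:sym}, separability and the symmetry of second derivatives,
$\partial_0\varphi^0=0$ and $\partial_j\partial_i\varphi^j=0$ for $j\in\cN$.
Subtracting the telescoping sum for $g^i(z)-g^i(b)$ from \eqref{eq:P} gives
\[
P(z)-g^i(z)=c-g^i(b)+\sum_{j=0}^N
\Big(\varphi^j(z^{[j]})-\varphi^j(z^{[j+1]})\Big).
\]
The terms $j=0$ and $j=i$ vanish. The terms with $j>i$ contain neither $z^0$
nor $z^i$. A term with $0<j<i$ does not contain $z^0$, and its gradient in
$z^i$ is $\partial_i\varphi^j(z^{[j]})-\partial_i\varphi^j(z^{[j+1]})$. This is
zero, because the two points differ only in block $j$ and
$\partial_j\partial_i\varphi^j=0$. Thus \eqref{eq:D} holds, and
Theorem~\ref{thm:verify} applies.

For each $j=0,\dots,N$, the function $P-g^j$ is constant when block $j$ alone
moves along $\alpha^j$. So $(\partial_jP)'\dot\alpha^j=(\partial_jg^j)'\dot\alpha^j$
along $\alpha$. Summing over $j$, integrating and using $P(b)=c$ gives
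\eqref{eq:line}.
\end{proof}

\begin{remark}
Formula \eqref{eq:line} is the potential in Theorem~3.13 of \citet{PR}.
Smoothness and separability are standing assumptions there and are used in its
proof, although its statement does not repeat them. Separability cannot simply
be dropped. The costs $g^1=u^1v^2$ and $g^2=0$, with superscripts indexing
players, satisfy \eqref{eq:sym}, but their field $F$ is not a gradient.
\end{remark}

\section{Linear-quadratic potential difference games}\label{sec:lq}
Now let $\Omega_k$ and the admissible sets be whole spaces, and let
\begin{gather}
f_k=A_kx+B_ku,\qquad h_k=M_kx+N_kv+r_k,\notag\\
g_k^i=\tfrac12x'Q_k^ix+{p_k^i}'x+\tfrac12u'R_k^iu
+\tfrac12v'D_k^iv+{d_k^i}'v+x'L_k^iv,\label{eq:lqcost}
\end{gather}
where $Q_k^i$, $R_k^i$ and $D_k^i$ are symmetric.

\begin{theorem}\label{thm:lq}
Suppose that for all $i,j\in\cN$ and all $k$,
\begin{equation}\label{eq:lqcond}
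Q_k^i=Q_k,\quad p_k^i=p_k,\quad L_k^i=L_k,\quad
[R_k^i]_{ij}=[R_k^j]_{ij},\quad [D_k^i]_{ij}=[D_k^j]_{ij}.
\end{equation}
Define $[R_k]_{i\bullet}=[R_k^i]_{i\bullet}$,
$[D_k]_{i\bullet}=[D_k^i]_{i\bullet}$ and $[d_k]_i=[d_k^i]_i$, and let $P_k$ be
\eqref{eq:lqcost} with the superscripts $i$ removed. Then $R_k$ and $D_k$ are
symmetric and \eqref{eq:D} holds, so the game is an OLPDG.
\end{theorem}

\begin{proof}
Dropping $k$, we have $[R]_{ij}=[R^j]_{ij}=[R^j]_{ji}'=[R]_{ji}'$. So $R^i-R$
is symmetric, and its $i$th block row and column vanish. The same holds for
$D^i-D$, and $[d^i-d]_i=0$. Hence
$g^i-P=\frac12u'(R^i-R)u+\frac12v'(D^i-D)v+(d^i-d)'v$ contains none of
$x$, $u^i$, $v^i$.
\end{proof}

\subsection{Equilibria from the linear complementarity problem}
We first recall the complementarity problem of \citet{PR}. It is built from
$S_k=B_kR_k^{-1}B_k'$ and the recursion
\begin{equation}\label{eq:H}
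H_K=Q_K,\qquad \Gamma_k=I+S_kH_{k+1},\qquad
H_k=Q_k+A_k'H_{k+1}\Gamma_k^{-1}A_k ,
\end{equation}
so its definition requires the following.

\begin{assumption}\label{as:inv}
The matrices $R_k$ and $\Gamma_k$ are invertible for $k<K$.
\end{assumption}

Given $(v_k,\mu_k)_{k\in\cK}$, put $\pi_k=p_k+L_kv_k-M_k'\mu_k$ and
$\beta_K=\pi_K$. For $k<K$ define
\begin{subequations}\label{eq:rec}
\begin{align}
\beta_k&=\pi_k+A_k'\beta_{k+1}-A_k'H_{k+1}\Gamma_k^{-1}S_k\beta_{k+1},
\label{eq:beta}\\
x_{k+1}&=\Gamma_k^{-1}(A_kx_k-S_k\beta_{k+1}),\label{eq:x}\\
u_k&=-R_k^{-1}B_k'(H_{k+1}x_{k+1}+\beta_{k+1}).\label{eq:u}
\end{align}
\end{subequations}
With $\nu_k=D_kv_k+d_k+L_k'x_k-N_k'\mu_k$, the problem is to find
$(v_k,\mu_k)_{k\in\cK}$ such that
\begin{equation}\label{eq:lcp}
0\le\nu_k\perp v_k\ge0,\qquad 0\le h_k(x_k,v_k)\perp\mu_k\ge0\qquad(k\in\cK).
\end{equation}
The states are affine in the unknowns with $k\ge1$. Substituting them into the
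conditions for $k\ge1$ gives the problem called $\mathrm{LCP}(x_0)$ in
\citet{PR}. The conditions for $k=0$ are their $\mathrm{pLCP}(x_0)$.

For a variation $\delta=(w,\eta)$ of the controls $(u,v)$, let $\xi_0=0$ and
$\xi_{k+1}=A_k\xi_k+B_kw_k$, and set
\begin{equation}\label{eq:q}
q(\delta)=\sum_{k<K}w_k'R_kw_k
+\sum_{k\in\cK}\big(\xi_k'Q_k\xi_k+2\xi_k'L_k\eta_k+\eta_k'D_k\eta_k\big).
\end{equation}
The symmetric matrix $\mathbf H$ of this quadratic form is the Hessian of $J$
with respect to the controls.

\begin{theorem}\label{thm:lcp}
Let \eqref{eq:lqcond} and Assumption~\ref{as:inv} hold. Let $(v^*,\mu^*)$ solve
\eqref{eq:lcp}, with corresponding $x^*$, $u^*$ and $\nu^*$. Then
$a^*=(u^*,v^*)$ is feasible, and every $a\in\cF$ satisfies
\begin{equation}\label{eq:gap}
J(a)-J(a^*)=\tfrac12q(a-a^*)
+\sum_{k\in\cK}\big({\mu_k^*}'h_k(x_k,v_k)+{\nu_k^*}'v_k\big).
\end{equation}
If $q(\delta)\ge0$ whenever $\delta$ varies the controls of a single player,
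then $a^*$ is an open-loop Nash equilibrium. If $\mathbf H$ is positive
definite, then $a^*$ is both an equilibrium and the unique optimal solution of
OCP.
\end{theorem}

\begin{proof}
Put $\lambda_k=H_kx_k^*+\beta_k$. Multiplying \eqref{eq:x} by $\Gamma_k$ and
using \eqref{eq:u} gives
$x_{k+1}^*=A_kx_k^*-S_k\lambda_{k+1}=A_kx_k^*+B_ku_k^*$. Together with
\eqref{eq:lcp}, this shows that $a^*$ is feasible. Also, \eqref{eq:H} and
\eqref{eq:rec} give
\begin{equation}\label{eq:adj}
R_ku_k^*+B_k'\lambda_{k+1}=0,\qquad
\lambda_k=Q_kx_k^*+\pi_k+A_k'\lambda_{k+1},\qquad
\lambda_K=Q_Kx_K^*+\pi_K .
\end{equation}
Regard $x_1,\dots,x_K,u,v$ as independent variables in the quadratic polynomial
\[
\cL=\sum_{k\in\cK}\big(P_k-{\mu_k^*}'h_k-{\nu_k^*}'v_k\big)
+\sum_{k<K}\lambda_{k+1}'(A_kx_k+B_ku_k-x_{k+1}).
\]
At $(x^*,u^*,v^*)$ its gradients in $u$ and $x$ vanish by \eqref{eq:adj}, and
its gradient in $v$ vanishes by the definition of $\nu^*$. Its value there is
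$J(a^*)$, by \eqref{eq:lcp}. Expanding about this point, we get
$\cL=J(a^*)+\frac12q(a-a^*)$ on the trajectory of any $a\in\cF$. The last sum
in $\cL$ vanishes on that trajectory, which proves \eqref{eq:gap}.

The sum in \eqref{eq:gap} is nonnegative, so $J(a)-J(a^*)\ge\frac12q(a-a^*)$.
For a deviation by player $i$ alone, the left side equals $J^i(a)-J^i(a^*)$ by
Theorem~\ref{thm:lq} and \eqref{eq:exact}. Both conclusions follow.
\end{proof}

\begin{remark}
The positive definite case is Theorem~4.8 of \citet{PR}. Their assumptions of
an affine co-state and of bounded feasible sets are not needed. If the controls
are restricted to smaller admissible sets containing $a^*$, as is implicit in
their statement, there are fewer deviations and the conclusions remain true.
\end{remark}

\begin{remark}
\citet{PR} list the blocks of the Hessian in terms of
$T_k=R_k+B_k'E_{k+1}B_k$, assumed invertible, where $E_K=Q_K$ and
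$E_k=Q_k+A_k'E_{k+1}A_k-A_k'E_{k+1}B_kT_k^{-1}B_k'E_{k+1}A_k$. The proof above
does not use this description, but it yields the same matrix. With
$\hat w_k=w_k+T_k^{-1}B_k'E_{k+1}A_k\xi_k$, expansion shows that
\[
\xi_k'Q_k\xi_k+w_k'R_kw_k+\xi_{k+1}'E_{k+1}\xi_{k+1}-\xi_k'E_k\xi_k
=\hat w_k'T_k\hat w_k .
\]
Summing gives
$q=\sum\hat w_k'T_k\hat w_k+2\sum\xi_k'L_k\eta_k+\sum\eta_k'D_k\eta_k$. On
substituting $\xi_k=\sum_{l<k}A_{k-1}\cdots A_{l+1}B_lw_l$, the three sums give
their blocks $\mathbf Y$, $\mathbf C$ and $\mathbf D$, with transposes placed
so that the dimensions agree.
\end{remark}

\section{Illustration: the smart grid model}\label{sec:example}
Formula \eqref{eq:q} can be estimated by hand. We show this on the energy
storage example of \citet{PR}, which satisfies \eqref{eq:lqcond}. They use
$K=12$, and we allow any $K\ge1$. Their numerical data describe two users and
three resources. Writing $\xi_k\in\mathbb R^3$ for the variation of the resource
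vector, with $\xi_{-1}=\xi_0=0$, and $\sigma_k=\one'\xi_k$, these data give
\begin{gather*}
q=\sum_{k<K}\big(|\xi_k-\xi_{k-1}|^2+0.7|w_k|^2\big)+2.5|\xi_K|^2
+\sum_{k\in\cK}\big(1.6|\eta_k|^2-\sigma_k\one'\eta_k\big),\\
\sigma_{k+1}=\theta\sigma_k-\big(\tfrac34,\tfrac98\big)(w_k^1+w_k^2),
\qquad\theta=\tfrac{77}{32},
\end{gather*}
where $\eta_k,w_k^1,w_k^2\in\mathbb R^2$. We have
$1.6|\eta_k|^2-\sigma_k\one'\eta_k\ge-\frac5{16}\sigma_k^2$ and
$2.5|\xi_K|^2\ge\frac56\sigma_K^2$. By the Cauchy--Schwarz inequality,
\[
\tfrac{117}{32}|w_k|^2\ge(\sigma_{k+1}-\theta\sigma_k)^2
=(\theta-1)(\theta\sigma_k^2-\sigma_{k+1}^2)+\theta(\sigma_{k+1}-\sigma_k)^2,
\]
so $0.7|w_k|^2\ge\frac7{26}(\theta\sigma_k^2-\sigma_{k+1}^2)$. Adding these
bounds gives
\[
q\ge\tfrac{55}{832}\sum_{k=1}^{K-1}\sigma_k^2+\tfrac{157}{624}\sigma_K^2\ge0 .
\]
If $q=0$, every $\sigma_k$ vanishes, and the formula for $q$ then forces $w=0$
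and $\eta=0$. Hence $\mathbf H$ is positive definite for every horizon.

Assumption~\ref{as:inv} also holds, since $R_k=0.7I$ and $Q_k$ is positive
semidefinite. Indeed, if $H_{k+1}$ is positive semidefinite, then $S_kH_{k+1}$
has nonnegative eigenvalues, so $\Gamma_k$ is invertible. The matrix
$H_{k+1}\Gamma_k^{-1}$ is congruent to $H_{k+1}+H_{k+1}S_kH_{k+1}$, so $H_k$ is
positive semidefinite too. By Theorem~\ref{thm:lcp}, any solution of
\eqref{eq:lcp} for this model is an open-loop Nash equilibrium.

\section{Conclusions}\label{sec:end}
The results of \citet{PR} considered here rest on property \eqref{eq:D}, which
says that a player's stage cost differs from the potential by a term that
depends only on the other players' actions. Under their symmetry and
separability conditions, a finite sum of cost differences has this property.
In the linear-quadratic case, one expansion of the Lagrangian certifies the
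solutions of the complementarity problem when each player's cost is convex in
that player's strategy. The arguments rely on open-loop information, since
under feedback a deviation also changes the actions of the other players.

\end{document}
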